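# The price of tree-guided feature aggregation: direct penalties, fusion penalties and rare counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coefficients of a Gaussian linear model are constant on $K$ branches of a tree, least squares on the correctly aggregated features has prediction risk at most $\sigma^2K/n$. We ask what a convex penalty loses by not knowing the branches. For the direct penalty of Fu, Molstad and Zou (2025) under orthogonal design, we determine the smallest worst-case loss factor over all weights and fixed tuning parameters, on every tree and up to absolute constants. Closed-form weights bound this factor by a multiple of the Horton–Strahler number, so it is constant on taxonomies of bounded depth. The default weights can lose a factor $\sqrt p/\log p$. In the same setting, and again on every tree and up to constants, no pairwise fusion penalty has a smaller worst-case factor, even with latent nodes and an oracle choice of its overall tuning parameter. This class contains the overparameterized lasso of Yan and Bien (2021), and it loses $\log p$ already on a tree of depth two. Finally, consider independent Poisson features with arbitrary unknown means, and coefficients bounded by a known $B$. On trees of bounded depth, a count-weighted direct estimator followed by pruning attains the minimax rate $(\sigma^2+B^2)K/n$ once $n\gtrsim K$. This requires no eigenvalue condition and no condition on $p$ or on how rare the features are.

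## 1 Introduction

A microbiome study records, for each subject, the number of sequencing reads assigned to each of several thousand taxa. Most taxa appear in only a few subjects, so their effects on a trait cannot be estimated one at a time. The taxonomy suggests a remedy: add up the counts along a branch and give the sum one coefficient. If $K$ branches suffice, an analyst who knew them would have prediction risk at most $\sigma^2K/n$, whatever the number $p$ of taxa. The purpose of a tree-guided penalty is to approach this benchmark when the branches are unknown.

Three kinds of convex penalty are in use. Fusion penalties charge for differences between pairs of coefficients (Tibshirani et al., 2005; She, 2010). The RARE method of Yan and Bien (2021) places a latent coefficient at each node and applies the lasso to these. Fu, Molstad and Zou (2025), henceforth FMZ, penalize the standard deviation of the coefficients within each branch. They argue, through upper bounds and simulations, that this direct approach is preferable to overparameterization.

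Existing theory does not decide the comparison, and it does not reach the benchmark. The design-free bounds of Yan and Bien and of FMZ decay like $n^{-1/2}$. The faster bound of FMZ (their Theorem 5.2) assumes a restricted eigenvalue condition, and for a single tree and a nonconstant coefficient vector it is at least of order $\sigma^2p/n$. Fast rates for variants of RARE have recently been obtained under compatibility conditions (Corillon et al., 2026; Li and Wang, 2026). Such conditions are hard to justify for rare features, where many columns of the design are nearly or exactly zero.

We prove three results for linear regression with Gaussian noise.

1. **The price of the direct penalty.** Under orthogonal design, the best achievable ratio of its risk to the benchmark is equivalent to a deterministic quantity $\chi(\mathcal T)$ of the tree. This is at most four times the Horton–Strahler number, and the order is attained. Suitable weights therefore reach the benchmark on every taxonomy of bounded depth, whereas the default weights can be polynomially suboptimal on a binary tree.
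2. **Its advantage over the alternatives.** Under orthogonal design and on every tree, the reweighted direct penalty matches or beats all fusion penalties and all weightings of RARE in this worst-case ratio, up to constants. The advantage can be a factor $\log p$, and it persists for Gaussian designs with $n\ll p$.
3. **A fast rate for arbitrarily rare features.** For independent Poisson features and coefficients bounded by $B$, we obtain the rate $\chi(\mathcal T)(\sigma^2+B^2)K/n$ whenever $n\gtrsim\chi(\mathcal T)K$. No estimator improves on $(\sigma^2+B^2)K/n$ uniformly in the Poisson means.

Section 2 defines the quantities to be compared. Section 3 constructs the weights and relates the penalty to earlier methods, and Section 4 describes computation. The main theorems are in Section 5. All proofs are in the Supplementary Materials that follow it.

## 2 Measuring the cost of aggregation

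We observe $y=X\beta^*+\epsilon\in\mathbb R^n$, where $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X\in\mathbb R^{n\times p}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

The $p\ge2$ features are the leaves of a tree $\mathcal T$ with root $o$ and internal nodes $\mathcal I$. Each $v\in\mathcal I$ has a set $\mathrm{ch}(v)$ of $m_v+1\ge2$ children. We write $\mathcal A_v$ for the leaves below a node $v$, and $u\succeq v$ if $u$ equals or descends from $v$. For $S\subseteq\mathcal I$, let $m(S)=\sum_{v\in S}m_v$.

An *aggregating set* is a set of nodes whose leaf sets, called *groups*, partition $[p]$ (Yan and Bien, 2021). Splitting the nodes of an ancestor-closed set $S\subseteq\mathcal I$ produces an aggregating set with $1+m(S)$ groups. Let $S(\beta)$ be the set of $v$ such that $\beta$ is not constant on $\mathcal A_v$. Then $K(\beta)=1+m(S(\beta))$ is the smallest number of groups needed to represent $\beta$.

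Least squares on these groups satisfies $\mathrm E\|X(\hat\beta-\beta^*)\|_2^2=\sigma^2K(\beta^*)$ when the aggregated design has full rank. This is also the minimax risk when the groups are known. In the spirit of Foster and George (1994), we measure an estimator by its **risk inflation**
$$\Pi(\hat\beta)=\sup_{\beta^*}\frac{\mathrm E\|X(\hat\beta-\beta^*)\|_2^2}{\sigma^2K(\beta^*)}.$$
Two features of the tree will control it.

**Definition 2.1 (Horton–Strahler number).** Leaves have order $0$. An internal node has the largest order among its children, plus one if that order occurs at least twice. The order of the root is $s(\mathcal T)$ (Strahler, 1957). A *stream* is a maximal path of internal nodes of equal order.

The streams partition $\mathcal I$, and $s(\mathcal T)$ is at most the smaller of $\log_2p$ and the depth of the tree. For $J\subseteq[p]$ with $|J|\ge2$, let $\mathcal T[J]$ be the tree spanned by $J$, with single-child nodes suppressed. Then $s(\mathcal T)$ is the largest depth of a complete binary tree of the form $\mathcal T[J]$, because both quantities obey the same recursion.

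**Definition 2.2 (Spread).** Let $K_v=1+\sum_{u\preceq v}m_u$ be the smallest number of groups with which $v\in\mathcal I$ can be split. Put
$$p_K=1+m(\{v\in\mathcal I:K_v\le K\}),\qquad D(\mathcal T)=\max_{K\ge1}p_K/K.$$

Thus $p_K$ is the number of groups in the coarsest common refinement of all aggregating sets with at most $K$ groups.

## 3 Methodology

### 3.1 Tree-guided regularization with calibrated weights

Give feature $j$ a scale $N_j\ge0$, which for count data will be its total count. Let $\langle a,b\rangle_N=\sum_jN_ja_jb_j$, with seminorm $\|\cdot\|_N$. For weights $w_v\ge0$, define
$$d_v(\beta)=\min_{b\in\mathbb R}\Big\{\sum_{j\in\mathcal A_v}N_j(\beta_j-b)^2\Big\}^{1/2},\qquad \Omega(\beta)=\sum_{v\in\mathcal I}w_vd_v(\beta),$$
and
$$\hat\beta\in\arg\min_\beta\Big\{\tfrac12\|y-X\beta\|_2^2+\lambda\Omega(\beta)\Big\}.\tag{3.1}$$
With equal scales this is the estimator of FMZ, whose default weights are $w_v=|\mathcal A_v|^{-1/2}$.

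Ignore coordinates with $N_j=0$. Let $P_v$ be the $N$-orthogonal projection onto the vectors that are supported on $\mathcal A_v$, constant on each child of $v$, and of weighted mean zero. Its rank is at most $m_v$, with equality if all $N_j>0$. Together with the projection $P_0$ onto constants, the $P_v$ decompose the space orthogonally, as in a nested analysis of variance, and
$$d_v(\beta)^2=\sum_{u\in\mathcal I,\;u\succeq v}\|P_u\beta\|_N^2.\tag{3.2}$$
For $\theta\in\mathbb R^{\mathcal I}$ we accordingly write $|\theta|_v=(\sum_{u\succeq v}\theta_u^2)^{1/2}$.

**Definition 3.1 (Calibrated weights).** For $\chi\ge1$, the weights are *$\chi$-calibrated* if the following hold.

- **(W1)** There are numbers $\rho_v\ge0$, equal to zero at the root and the leaves, such that $(\rho_v+w_v)^2\ge m_v+\sum_{u\in\mathrm{ch}(v)}\rho_u^2$ for all $v\in\mathcal I$.
- **(W2)** $\sum_{v\in S}w_v|\theta|_v\le\sqrt{\chi\{1+m(S)\}}\,\|\theta\|_2$ for all $\theta$ and all ancestor-closed $S$.

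We write $\chi(\mathcal T)$ for the smallest $\chi\ge1$ admitting such weights.

The number $\rho_v$ is the amount of noise that node $v$ passes to its parent. Condition (W1) asks the weights to absorb all the noise before it leaves the root. Condition (W2) limits the resulting bias.

Let $M_v$ be the sum of $m_u$ along the stream of $v$, from its top down to and including $v$. The *stream weights* are
$$w_v=2\big(\sqrt{M_v}-\sqrt{M_v-m_v}\big).\tag{3.3}$$

**Proposition 3.1.** *For every tree:*

*(a) The stream weights are $4s(\mathcal T)$-calibrated.*

*(b) The weights (A.1) in the Supplementary Materials are $C\log\{2D(\mathcal T)\}$-calibrated.*

*(c) $s(\mathcal T)/4\le\max_J\chi(\mathcal T[J])\le4s(\mathcal T)$.*

### 3.2 Connection to overparameterized and fusion methods

Let $V\supseteq[p]$ be a finite set with capacities $\omega_{ab}\ge0$ on its pairs. A *network penalty* is a seminorm of the form
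$$f(\beta)=\min\Big\{\sum_{\{a,b\}}\omega_{ab}|\phi_a-\phi_b|:\ \phi\in\mathbb R^V,\ \phi_j=\beta_j\text{ for }j\in[p]\Big\}.\tag{3.4}$$
One latent vertex, the ground, may optionally be pinned at zero.

Taking $V=[p]$ gives every weighted pairwise fusion penalty. Taking the network to be $\mathcal T$ gives RARE with arbitrary weights, since its latent coefficients are the increments $\phi_v-\phi_{\mathrm{parent}(v)}$. Edges to the ground add a lasso penalty on $\beta$ or on the root. The descendant group penalty of Li et al. (2023) is not of this form.

### 3.3 Connection to hierarchical sparsity

By (3.2), $\Omega$ is a nested group lasso (Zhao et al., 2009; Jenatton et al., 2011) in an unbalanced Haar basis. Such penalties are known to shrink deep coordinates heavily (Yan and Bien, 2017). The quantity $\chi(\mathcal T)$ measures how much of this effect survives the best choice of weights.

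Rates without logarithms are known for combinatorial methods under tree sparsity (Baraniuk et al., 2010; Huang et al., 2011). The closest antecedents of our comparison are the separation of the lasso from the group lasso by Lounici et al. (2011) and the lower bounds for total variation of Fan and Guan (2018). Our lower bounds use the noise barrier and large signal bias of Bellec (2018).

## 4 Computation

The weights depend only on the tree. The proximal map of $\lambda\Omega$ in the norm $\|\cdot\|_N$ is computed by visiting the internal nodes from the bottom up and making the update
$$\beta_{\mathcal A_v}\leftarrow\bar\beta_v\mathbf 1+\{1-\lambda w_v/d_v(\beta)\}_+\,(\beta_{\mathcal A_v}-\bar\beta_v\mathbf 1),\tag{4.1}$$
where $\bar\beta_v$ is the current weighted mean on $\mathcal A_v$. Nothing is changed if $d_v(\beta)=0$. For equal scales this is Theorem 4.1 of FMZ. In general it follows from (3.2) and Jenatton et al. (2011). Reweighting therefore preserves the one-pass algorithm.

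For count data we restrict (3.1) to $[-B,B]^p$, which leaves it a convex program. We then prune:
$$\tilde\beta\in\arg\min_{\beta\in[-B,B]^p}\big\{\|\beta-\hat\beta\|_N^2+(\lambda+B)^2K(\beta)\big\}.\tag{4.2}$$
This is solved by one pass of cost-complexity pruning (Breiman et al., 1984). Each resulting group receives the weighted mean of $\hat\beta$, or zero if it has no counts. In particular, features absent from the sample inherit the coefficient of their group.

## 5 Statistical properties

### 5.1 Preliminaries

We consider three designs.

- **Orthogonal:** $X^\top X=\mathrm{diag}(N_1,\dots,N_p)$ with all $N_j>0$.
- **Gaussian:** the entries of $X$ are independent $N(0,1)$, and $N_j=n$.
- **Poisson:** $y=\alpha^*\mathbf 1+Z\beta^*+\epsilon$, with independent $Z_{ij}\sim\mathrm{Poisson}(\mu_j)$. The intercept $\alpha^*$ and the means $\mu_j\ge0$ are unknown. We set $N_j=\sum_iZ_{ij}$ and let $X$ be $Z$ with centered columns, which amounts to fitting an unpenalized intercept.

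To treat prediction and estimation together, put
$$\mathcal E(\hat\beta)=\max\{\|X(\hat\beta-\beta^*)\|_2,\ \|\hat\beta-\beta^*\|_N\}.$$
The two terms agree under orthogonal design. Under Gaussian design, their squares are $n$ times the in-sample and out-of-sample excess prediction errors. The following assumption is used only for lower bounds.

**Assumption 5.1 (Isometry of order $k$).** All $N_j>0$, and $\frac12\|h\|_N\le\|Xh\|_2\le2\|h\|_N$ whenever $h$ is a linear combination of at most $k$ indicators $\mathbf 1_{\mathcal A_v}$.

Orthogonal designs satisfy it for every $k$. By a union bound over subspaces, Gaussian designs satisfy it with probability at least $1-2e^{-cn}$ if $n\ge Ck\log(2p)$.

### 5.2 Sharp risk inflation of the direct penalty

**Theorem 5.1.** *Consider any tree and any orthogonal design.*

*(a) If the weights are $\chi$-calibrated and $\lambda=2\sigma$, then for every $\beta^*$,*
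$$\mathrm E\|X(\hat\beta-\beta^*)\|_2^2\le\min_\beta\big\{\|X(\beta-\beta^*)\|_2^2+30\chi\sigma^2K(\beta)\big\}.$$

*(b) Over all deterministic weights and tuning parameters,*
$$\chi(\mathcal T)/8\le\inf_{w,\lambda}\Pi(\hat\beta)\le30\chi(\mathcal T).$$

Part (a) attains the trade-off between aggregation bias and variance in Proposition 2.2 of FMZ, up to the factor $\chi$, without being given the groups. By Proposition 3.1(c), the Horton–Strahler number is the exact order of the inflation for the least favorable subset of features from a given tree.

The next result shows that data-driven tuning cannot remove this price, and that the choice of weights matters greatly.

**Theorem 5.2.** *Let $\mathcal T$ be the complete binary tree of depth $H\ge C$, so that $p=2^H$, and let $X$ be fixed. In each case below there is a $\beta^*$ with $K(\beta^*)=H+1$ for which the stated bound holds with probability at least $0.9$, simultaneously for all $\lambda\ge0$ and all solutions of (3.1).*

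*(a) For any weights, under Assumption 5.1 of order $H^2$: $\ \mathcal E(\hat\beta)^2\ge c\sigma^2H^2$.*

*(b) For the default weights, under Assumption 5.1 of order $k$ with $C\le k\le\sqrt p$: $\ \mathcal E(\hat\beta)^2\ge c\sigma^2k$.*

Under orthogonal design, the default weights thus incur squared error at least of order $\sigma^2\sqrt p$ on a signal for which the stream weights give $O(\sigma^2\log^2p)$.

### 5.3 Comparison with RARE and fusion penalties

**Theorem 5.3.** *Consider any tree and any $K$ with $p_K\ge CK$. Let $X$ be fixed and satisfy Assumption 5.1 of order $2K$. Replace $\Omega$ in (3.1) by any network penalty. Then there is a $\beta^*$ with $K(\beta^*)\le3K$ such that, with probability at least $0.9$, simultaneously for all $\lambda\ge0$ and all solutions,*
$$\mathcal E(\hat\beta)^2\ge c\sigma^2K\log(p_K/K).$$

The bound holds for every number of latent vertices and every choice of capacities. In Theorems 5.2 and 5.3, $\beta^*$ depends on the design only through $n$ and $N$.

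Let $\Pi_{\rm oracle}(f)$ be the risk inflation of a penalty $f$ when $\lambda$ is chosen to minimize the realized loss. This is at most the inflation under any data-driven choice of $\lambda$.

**Corollary 5.1.** *Consider any tree and any orthogonal design. Let $\hat\beta$ use $\lambda=2\sigma$ and whichever weights in Proposition 3.1 have the smaller calibration constant. Then, for every network penalty $f$,*
$$\Pi(\hat\beta)\le C\min\big\{s(\mathcal T),\ \log(2D(\mathcal T))\big\}\qquad\text{and}\qquad\log(2D(\mathcal T))\le C\{1+\Pi_{\rm oracle}(f)\}.$$

**Example 5.1 (Two ranks).** Suppose there are $q$ genera with $q$ species each, so $p=q^2$. Then $s(\mathcal T)=2$ and $p_{2q-1}=q^2$. Under orthogonal design, the direct estimator has bounded inflation, while every network penalty has inflation at least $c\log p$ for large $p$. Theorems 5.3 and 5.4 give the same gap in $\mathcal E^2$ for Gaussian designs with $n\ge C\sqrt p\log p$.

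### 5.4 Error bounds for random designs and rare features

**Theorem 5.4.** *Let the weights be $\chi$-calibrated. Let $K,x\ge1$, $\lambda\ge C\sigma$ and $n\ge C(\chi K+x)$. Under the Poisson design, let $\hat\beta$ solve (3.1) over $[-B,B]^p$. Then, with probability at least $1-n^{-1}-5e^{-x}$,*
$$\frac1n\|X(\hat\beta-\beta^*)\|_2^2\le\min_{\substack{\beta\in[-B,B]^p\\K(\beta)\le K}}\frac1n\|X(\beta-\beta^*)\|_2^2+C(\lambda+B)^2\,\frac{\chi K+x}{n}.$$
*If $K(\beta^*)\le K$ and $\|\beta^*\|_\infty\le B$, then on the same event*
$$\mathcal E(\hat\beta)^2\le C(\lambda+B)^2(\chi K+x).$$
*Under the Gaussian design, both conclusions hold with all box constraints removed and with $\lambda$ in place of $\lambda+B$.*

The seminorm $\|\cdot\|_N$ ignores features absent from the sample. The next theorem includes them. Its loss is the variance of $z^\top(\tilde\beta-\beta^*)$ for a new Poisson feature vector $z$.

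**Theorem 5.5.** *Consider the Poisson design.*

*(a) Under the conditions of Theorem 5.4, suppose $K(\beta^*)\le K$ and $\|\beta^*\|_\infty\le B$. With probability at least $1-n^{-1}-6e^{-x}$, the pruned estimator (4.2) has at most $C(\chi K+x)$ groups and*
$$\sum_j\mu_j(\tilde\beta_j-\beta_j^*)^2\le C(\lambda+B)^2\,\frac{\chi K+x}{n}.$$

*(b) Fix $B>0$, an aggregating set with $K$ groups, and any estimator $\check\beta$. There are $\mu$, $\alpha^*$ and a $\beta^*\in[-B,B]^p$ constant on these groups such that, with probability at least $1/8$,*
$$\sum_j\mu_j(\check\beta_j-\beta^*_j)^2\ge c(\sigma^2+B^2)K/n.$$

Take the stream weights and $\lambda=C\sigma$. On a taxonomy with a bounded number of ranks, (a) and (b) then match. Neither the search for the groups nor the number of features affects the minimax rate over $\mu$ and $\beta^*$, even if most columns of $Z$ vanish.

The proof relies on a special property of the direct penalty: applying a 1-Lipschitz function to every coordinate cannot increase $\Omega$. Applied to squaring, this shows that the relevant error vectors cannot concentrate on a few subjects.

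**Remark 5.1 (Scope).** The comparisons between penalties concern worst cases and do not assert superiority at each $\beta^*$. They allow $\lambda$, but not the relative weights, to depend on $y$. Their signals have large amplitude, so they do not conflict with slow-rate bounds. The Poisson results assume independent features and known bounds on $\sigma$ and $\|\beta^*\|_\infty$. We do not treat overdispersed or compositional designs, or logistic regression.

# Supplementary Materials

## A Proof of Proposition 3.1

We use the inequality $2a^2-b^2\le(2a-b)^2$ twice.

**(a)** Put $\rho_v=\sqrt{M_v-m_v}$, which vanishes at the top of each stream. At most one child of $v$ lies in its stream, so
$$m_v+\sum_{u\in\mathrm{ch}(v)}\rho_u^2\le m_v+M_v=2M_v-\rho_v^2\le(2\sqrt{M_v}-\rho_v)^2=(\rho_v+w_v)^2.$$
This is (W1).

An ancestor-closed $S$ meets a stream $P$ in an initial segment, on which the weights sum to $2\sqrt{m(S\cap P)}$. Each node lies at or below at most $s(\mathcal T)$ stream tops. By Cauchy–Schwarz,
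$$\sum_{v\in S}w_v|\theta|_v\le2\sum_P\sqrt{m(S\cap P)}\,|\theta|_{\mathrm{top}(P)}\le2\sqrt{s(\mathcal T)\,m(S)}\,\|\theta\|_2 .$$

**(b)** Let $L=2D(\mathcal T)\ge2$. Partition $\mathcal I$ into the shells $F_i=\{v:L^{i-1}<K_v\le L^i\}$, $i\ge1$. By the definition of the spread, $m(F_i)\le L^{i+1}$. Since $K_v$ increases down the tree, each shell is a union of connected components whose top nodes have disjoint subtrees.

For $v\in F_i$, set
$$a_v=\sum_{u\in F_i,\,u\succeq v}m_u,\qquad\eta_v^2=\min\Big\{1,\ L^{-2}+\sum_{u\in F_i,\,u\preceq v}\frac{m_u}{a_u}\Big\}.$$
Let $\eta_v^-=0$ if $v$ is a top node, and $\eta_v^-=\eta_{\mathrm{parent}(v)}$ otherwise. Define
$$w_v=2\sqrt{a_v}\,(\eta_v-\eta_v^-),\qquad\rho_v=\sqrt{a_v}\,\eta_v^-.\tag{A.1}$$
Either $\eta_v=1$ or $m_v\le a_v\{\eta_v^2-(\eta_v^-)^2\}$. In both cases,
$$m_v+\sum_{u\in\mathrm{ch}(v)}\rho_u^2=a_v\eta_v^2+m_v(1-\eta_v^2)\le a_v\{2\eta_v^2-(\eta_v^-)^2\}\le(\rho_v+w_v)^2,$$
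which is (W1).

At a top node, $w_v\le2\sqrt{a_v}/L+w_v'$, where $w'_v=2\sqrt{m_v}$. At any other node put $w_v'=w_v$. There $m_v\ge a_v\{\eta_v^2-(\eta_v^-)^2\}$, so
$$\frac{(w_v')^2}{m_v}\le4\,\frac{\eta_v-\eta_v^-}{\eta_v+\eta_v^-}\le2\log\frac{\eta_v}{\eta_v^-}.$$
Because $1/L\le\eta_v\le1$, the sum of $(w'_v)^2/m_v$ along any downward path in a shell is at most $4+2\log L$. Hence
$$\sum_{v\in F_i}\frac{(w'_v)^2}{m_v}|\theta|_v^2\le(4+2\log L)\|\theta\|_2^2 .$$
Applying Cauchy–Schwarz separately to the terms $2\sqrt{a_v}/L$ and $w_v'$ gives
$$\sum_{v\in S\cap F_i}w_v|\theta|_v\le\Big\{2L^{(i-1)/2}+\sqrt{(4+2\log L)\,m(S\cap F_i)}\Big\}\|\theta\|_2 .$$
Let $K=1+m(S)$. Only shells with $L^{i-1}<K$ meet $S$, and $m(S\cap F_i)\le\min(K,L^{i+1})$. Summing the geometric series gives $C\sqrt{K\log L}\,\|\theta\|_2$, which is (W2).

**(c)** The upper bound follows from (a), since $s(\mathcal T[J])\le s(\mathcal T)$.

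For the lower bound, choose $J$ so that $\mathcal T[J]$ is complete binary of depth $H=s(\mathcal T)$, and take $\chi$-calibrated weights on it. Walk down from the root, always moving from $v$ to a child $u$ with the smaller $\rho_u$. By (W1),
$$\rho_v+w_v\ge\sqrt{1+2\rho_u^2}\ge2^{-1/2}+\rho_u .$$
The weights on this path therefore sum to at least $H/\sqrt2$. Apply (W2) to the path, with $\theta$ supported on its last internal node. This gives $\chi\ge H^2/\{2(H+1)\}\ge H/4$. ∎

## B A noise inequality and the proof of Theorem 5.1

Discard coordinates with $N_j=0$. Let $g$ be a standard Gaussian vector for $\langle\cdot,\cdot\rangle_N$, and put $G(h)=\langle g,h\rangle_N$.

**Lemma B.1.** *Under (W1), there is a random variable $R\ge0$ with $\mathrm ER^2\le2$ such that $|G(h)|\le2\Omega(h)+R\|h\|_N$ for all $h$.*

*Proof.* Set $r_v=0$ at the leaves. For $v\in\mathcal I$, define
$$Y_v=\Big(\|P_vg\|_N^2+\sum_{u\in\mathrm{ch}(v)}r_u^2\Big)^{1/2},\qquad r_v=(Y_v-2w_v)_+.\tag{B.1}$$
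By Cauchy–Schwarz and (3.2),
$$\langle P_vg,h\rangle_N+\sum_{u\in\mathrm{ch}(v)}r_ud_u(h)\le Y_vd_v(h)\le(2w_v+r_v)d_v(h).$$
When we sum over $v$, all terms $r_ud_u(h)$ cancel except the one at the root. This proves the inequality with $R^2=\|P_0g\|_N^2+r_o^2$.

By induction, $Y_v$ is a 1-Lipschitz function of $(P_ug)_{u\succeq v}$. The Gaussian Poincaré inequality gives $\mathrm{Var}(Y_v)\le1$. Since $r_v\le|Y_v-\min(2w_v,\mathrm EY_v)|$,
$$\mathrm Er_v^2\le1+(\mathrm EY_v-2w_v)_+^2 .$$
We claim that $\mathrm Er_v^2\le1+4\rho_v^2$. If this holds for the children of $v$, then
$$\mathrm EY_v^2\le m_v+(m_v+1)+4\sum_{u\in\mathrm{ch}(v)}\rho_u^2\le4(\rho_v+w_v)^2,$$
and the claim follows for $v$. In particular, $\mathrm Er_o^2\le1$. ∎

Suppose $\hat\beta$ solves (3.1) over a convex set containing $\beta$, and put $h=\hat\beta-\beta$. For $v\notin S(\beta)$ we have $d_v(\beta)=0$ and $d_v(\hat\beta)=d_v(h)$. The triangle inequality and (W2) therefore give
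$$\Omega(\beta)-\Omega(\hat\beta)\le2\sqrt{\chi K(\beta)}\,\|h\|_N-\Omega(h).$$
The objective at $\beta$ exceeds its minimum by at least $\frac12\|Xh\|_2^2$, as in the usual proof of a sharp oracle inequality. Writing $\Delta=\|X(\hat\beta-\beta^*)\|_2^2-\|X(\beta-\beta^*)\|_2^2$, we obtain
$$\Delta+\|Xh\|_2^2\le2\epsilon^\top Xh+4\lambda\sqrt{\chi K(\beta)}\,\|h\|_N-2\lambda\Omega(h).\tag{B.2}$$

**Proof of Theorem 5.1(a).** Here $\|Xh\|_2=\|h\|_N$, and we may write $\epsilon^\top Xh=\sigma G(h)$. Lemma B.1 and (B.2) give
$$\Delta\le2\sigma\big(R+4\sqrt{\chi K(\beta)}\big)\|h\|_N-\|h\|_N^2\le\sigma^2\big(R+4\sqrt{\chi K(\beta)}\big)^2 .$$
Take expectations and use $(\sqrt2+4)^2<30$. ∎

**Proof of Theorem 5.1(b).** The upper bound follows from (a). For the lower bound, rescale so that $\sigma=\lambda=1$, and let $\Pi$ be the inflation of the given weights. We construct $8\Pi$-calibrated weights.

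First take $\beta^*=0$. Define $r_v$ by (B.1) with $w_v$ in place of $2w_v$. By (4.1), $\|\hat\beta\|_N^2=\|P_0g\|_N^2+r_o^2$, so $\Pi\ge1+(\mathrm Er_o)^2$. Jensen's inequality and $\mathrm E\|P_vg\|_N\ge\sqrt{m_v/2}$ give
$$\mathrm Er_v+w_v\ge\mathrm EY_v\ge\Big\{\frac{m_v}2+\sum_{u\in\mathrm{ch}(v)}(\mathrm Er_u)^2\Big\}^{1/2}.$$
Let $w'$ be $\sqrt2w$ with the root weight increased by $\sqrt{2\Pi}$. Then $w'$ satisfies (W1), with $\rho_v=\sqrt2\,\mathrm Er_v$ for $v\ne o$.

Next fix a nonempty ancestor-closed $S$ and a unit vector $\theta$. Transfer each $\theta_u^2$ with $u\notin S$ to the nearest ancestor of $u$ in $S$. By (3.2), there is then a $\beta_0$ with
$$\|\beta_0\|_N=1,\qquad S(\beta_0)\subseteq S,\qquad\Omega(\beta_0)=\sum_{v\in S}w_v|\theta|_v .$$
Take $\beta^*=\tau\beta_0$ and $h=\hat\beta-\beta^*$. From $\|h\|_N^2\le\epsilon^\top Xh+\Omega(h)$ we get $\|h\|_N\le\|\epsilon\|_2+\sum_vw_v$, uniformly in $\tau$.

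Optimality along the ray through $\hat\beta$ gives $\Omega(\hat\beta)=(\epsilon-Xh)^\top X\hat\beta$. Divide by $\tau$, take expectations, and let $\tau\to\infty$. This yields
$$\Omega(\beta_0)=-\lim_{\tau\to\infty}\mathrm E\langle h,\beta_0\rangle_N\le\sqrt{\Pi\{1+m(S)\}} .$$
Thus $w'$ satisfies (W2) with $\chi=8\Pi$. ∎

## C Proofs of the lower bounds for penalties

Take $\sigma=1$. The following lemma adapts the argument of Bellec (2018) so that it holds for all $\lambda$ at once.

**Lemma C.1.** *Let all $N_j>0$ and let $f$ be a seminorm. Suppose $\|\beta_0\|_N=1$ and $\|X\beta_0\|_2\le2$. Let $A\ge1$ and $\Gamma\ge30A$, and let $\mathcal Z$ be a finite set such that*
$$\|Xz\|_2\le2\ \text{ and }\ f(z)\le Af(\beta_0)\quad\text{for }z\in\mathcal Z,\qquad\mathrm E\max_{z\in\mathcal Z}\epsilon^\top Xz\ge\Gamma .$$
*Take $\beta^*=\tau\beta_0$ with $\tau$ sufficiently large. With probability at least $0.9$, every $f$-penalized solution at every $\lambda\ge0$ has $\mathcal E(\hat\beta)>\Gamma/(20A)$.*

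*Proof.* Put $r=\Gamma/(20A)\ge1$. By Gaussian concentration, for large $\tau$ the event
$$\max_{z\in\mathcal Z}\epsilon^\top Xz\ge\Gamma-5,\qquad\epsilon^\top X\beta_0\le4,\qquad r\|\epsilon\|_2\le\tau$$
has probability at least $0.9$. Suppose that on this event some solution has $\mathcal E(\hat\beta)\le r$, and put $h=\hat\beta-\beta^*$. The optimality conditions say that
$$(\epsilon-Xh)^\top Xz\le\lambda f(z)\quad\text{for all }z,\quad\text{with equality at }z=\hat\beta .$$

We claim that $\lambda f(\beta_0)\le14r$. This is trivial if $f(\beta_0)=0$. Otherwise, $f$ is bounded on $\{\|h\|_N\le r\}$, so $f(\hat\beta)\ge\tau f(\beta_0)/2$ for large $\tau$. The equality case then gives
$$\lambda\tau f(\beta_0)/2\le\tau(4+2r)+r\|\epsilon\|_2\le7r\tau,$$
which proves the claim.

The inequality, applied to $z\in\mathcal Z$, now gives $\Gamma-5\le2r+14Ar\le0.8\Gamma$. This contradicts $\Gamma\ge30$. The required size of $\tau$ depends only on $f$, $N$, $\beta_0$, $n$ and $r$. ∎

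**Proof of Theorem 5.2.** Let $\psi_v$ be a unit vector spanning the range of $P_v$. Then $\Omega(\psi_v)=\sum_{u\preceq v}w_u$. Choose $\beta_0$ to maximize this among the $\psi_v$ at depth $H-1$, and call the maximum $W$. We have $K(\beta_0)=H+1$. If $\bar w_d$ is the average weight at depth $d$, then $\sum_d\bar w_d\le W$.

For $\ell\ge1$ and a node $v$ at depth $d\le H-\ell$, let $U_v$ be the $2^\ell-1$ nodes in the first $\ell$ levels of its subtree. Let $\mathcal Z_v$ consist of all vectors $2^{-\ell/2}\sum_{u\in U_v}\pm\psi_u$. These lie in the span of $2^\ell$ indicators. Under isometry of that order, $\|Xz\|_2\le2$ and
$$\mathrm E\max_{z\in\mathcal Z_v}\epsilon^\top Xz=2^{-\ell/2}\sum_{u\in U_v}\mathrm E|\epsilon^\top X\psi_u|\ge2^{\ell/2}/6 .$$
By (3.2), each $z\in\mathcal Z_v$ satisfies
$$\Omega(z)\le\sum_{u\prec v}w_u+\sum_{j=0}^{\ell-1}2^{-j/2}\sum_{u\in U_v\text{ at depth }d+j}w_u.\tag{C.1}$$

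For (a), take $\ell=\lfloor2\log_2H\rfloor\le H/2$. Average (C.1) over $v$ at depth $d$, and then over $0\le d\le H-\ell$. The result is at most
$$W+\frac{W}{H-\ell+1}\sum_{j<\ell}2^{j/2}\le6W .$$
For some $v$, Lemma C.1 therefore applies with $A=6$ and $\Gamma=H/(6\sqrt2)$.

For (b), take $v=o$ and $\ell=\lfloor\log_2k\rfloor\le H/2$. The weights at depth $j$ equal $2^{(j-H)/2}$. Thus (C.1) is at most $2^{\ell-H/2}\le1\le2W$. Apply Lemma C.1 with $A=2$ and $\Gamma=\sqrt{k/2}/6$. ∎

**Proof of Theorem 5.3.** Let $\mathcal G_1,\dots,\mathcal G_q$, with $q=p_K$, be the groups obtained by splitting all nodes with $K_v\le K$. List them from left to right in a planar drawing of the tree. The vectors $e_a=\mathbf 1_{\mathcal G_a}/\|\mathbf 1_{\mathcal G_a}\|_N$ are orthonormal.

Let $f_0$ be a median of the numbers $f(e_a)$. Call $a$ *cheap* if $f(e_a)\le f_0$ and *expensive* if $f(e_a)\ge f_0$. Each class has at least $q/2$ members.

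*Step 1: a small model containing many expensive groups.* Divide $[q]$ into at most $2q/K$ intervals of length at most $K$. Some interval contains a set $J$ of at least $K/4$ expensive indices.

Split all strict ancestors of the groups in this interval. Each resulting group either belongs to the interval or misses it entirely. In the second case, its parent covers a consecutive run of groups that meets both the interval and its complement. That parent is therefore an ancestor of the first or the last group in the interval.

The strict ancestors of any $\mathcal G_a$ satisfy $\sum_vm_v\le K-1$, so there are at most $2(K-1)$ groups of the second kind. Hence every vector in the span of $\{e_a:a\in J\}$ has at most $3K$ groups.

*Step 2: a vector in this model with a large penalty.* We use the fractional multiflow theorem of Lovász (1976) and Cherkassky (1977). In an undirected network with nonnegative capacities and a set of terminals, there is a weighted family of paths between distinct terminals that respects the capacities and has the following property. For every terminal, the total weight of the paths ending there equals the minimum capacity of a cut separating it from the other terminals.

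In the network (3.4), contract each $\mathcal G_a$, $a\in J$, to a terminal. Contract all other leaves, and the ground if present, to a terminal $0$. Let $F_{ab}$ be the total path weight between terminals $a$ and $b$. The indicator of the $a$-side of an isolating cut is feasible in (3.4), so $\sum_bF_{ab}\ge f(\mathbf 1_{\mathcal G_a})$.

Let $\beta=\sum_{a\in J}\zeta_ae_a$, with independent uniform signs $\zeta_a$, and let $\beta^{(a)}$ be its value at terminal $a$. The triangle inequality along each path gives
$$f(\beta)\ge\sum_{a<b}F_{ab}|\beta^{(a)}-\beta^{(b)}| .$$
Moreover, $\mathrm E|\beta^{(a)}-\beta^{(b)}|=\max(|\beta^{(a)}|,|\beta^{(b)}|)\ge(|\beta^{(a)}|+|\beta^{(b)}|)/2$. It follows that $\mathrm Ef(\beta)\ge\frac12\sum_{a\in J}f(e_a)\ge|J|f_0/2$. For some choice of signs, the unit vector $\beta_0=\beta/\sqrt{|J|}$ therefore satisfies $f(\beta_0)\ge f_0\sqrt K/4$.

*Step 3: cheap groups fit the noise.* For a set $Q$ of $K$ cheap indices, put $z_Q=K^{-1/2}\sum_{a\in Q}e_a$. Then $f(z_Q)\le f_0\sqrt K\le4f(\beta_0)$.

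The constant-weight Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides at least $\exp\{cK\log(q/K)\}$ such sets with pairwise symmetric differences of size at least $K/2$. By isometry, the vectors $Xz_Q$ have norm at most $2$ and pairwise distances at least $8^{-1/2}$. Sudakov's inequality gives
$$\mathrm E\max_Q\epsilon^\top Xz_Q\ge c\sqrt{K\log(q/K)} .$$
This exceeds $120$ when $q\ge CK$, so Lemma C.1 applies with $A=4$. ∎

**Proof of Corollary 5.1.** The first inequality follows from Theorem 5.1(a) and Proposition 3.1. The second is trivial if $D(\mathcal T)$ is below the constant in Theorem 5.3. Otherwise, apply that theorem at a $K$ maximizing $p_K/K$. ∎

## D Proofs for random designs

Let $\xi$ be a random linear functional with $\|\xi(h)\|_{\psi_2}\le\kappa\|h\|_N$ for all $h$. Talagrand's comparison theorem (Talagrand, 2014, Theorems 2.2.27 and 2.4.1; Vershynin, 2018, Section 8.6) states that, for bounded $U$, with probability at least $1-2e^{-x}$,
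$$\sup_U|\xi|\le C\kappa\Big(\mathrm E\sup_U|G|+\sqrt x\,\sup_{h\in U}\|h\|_N\Big).$$
Take $x\ge1$ and $U=\{h:\Omega(h)+\sqrt x\|h\|_N\le1\}$, and apply Lemma B.1. Under (W1), with probability at least $1-2e^{-x}$,
$$|\xi(h)|\le C\kappa\{\Omega(h)+\sqrt x\,\|h\|_N\}\quad\text{for all }h.\tag{D.1}$$

For the Poisson design we condition on $N$. The matrix $Z$ can then be generated from *reads* $t=1,\dots,\sum_jN_j$. Read $t$ belongs to a fixed feature $j_t$ and is assigned to an independent uniform row $i_t$. In particular, $\|h\|_N^2=\sum_th_{j_t}^2$.

**Lemma D.1.** *Assume (W1), $k\ge1$ and $n\ge Ck$. Under the Poisson design, conditionally on any $N$, the following holds with probability at least $1-3e^{-k}$. Every $h$ with $\Omega(h)\le\sqrt k\|h\|_N$ satisfies*
$$\|h\|_N\le C\max\{\|Xh\|_2,\ \sqrt k\,\|h\|_\infty\}.$$

*Proof.* Let $A\ge3$ be a large absolute constant, fixed in Step 3, and let $\delta>0$ be small in terms of $A$. Put $q=\lceil Ak\rceil$, and assume $n\ge4q$. By homogeneity, it suffices to bound $\|Xh\|_2$ from below on
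$$\mathcal U=\{h:\|h\|_N=1,\ \Omega(h)\le\sqrt k,\ \|h\|_\infty\le\delta/\sqrt k\}.$$

*Step 1: no $q$ rows carry more than half of $\|h\|_N^2$.* Let $h^2$ denote the coordinatewise square. If $b$ is the weighted mean of $h$ on $\mathcal A_v$, then $|h_j^2-b^2|\le2\|h\|_\infty|h_j-b|$. Hence $\Omega(h^2)\le2\|h\|_\infty\Omega(h)$. For $h\in\mathcal U$ we therefore have
$$\Omega(h^2)\le2\delta,\qquad\|h^2\|_N\le\delta/\sqrt k .$$

For a set $J$ of $q$ rows, define $\xi_J(a)=\sum_t(\mathbf 1\{i_t\in J\}-q/n)\,a_{j_t}$. Put $\ell=\log(en/q)$. A centered Bernoulli$(q/n)$ variable has $\psi_2$ norm at most $C/\sqrt\ell$, so (D.1) applies with $\kappa=C/\sqrt\ell$.

Take $x=2q\ell$ and a union bound over the at most $e^{q\ell}$ sets $J$. With probability at least $1-2e^{-k}$, for all $J$ and all $h\in\mathcal U$,
$$\sum_{t:\,i_t\in J}h_{j_t}^2=\frac qn+\xi_J(h^2)\le\frac14+C\delta\sqrt A\le\frac12.\tag{D.2}$$

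*Step 2: pairing the rows.* Let $R_l$ be the reads in rows $2l-1$ and $2l$. Put $V_l(h)=\sum_{t\in R_l}h_{j_t}^2$ and $\tau^2=3/q$. For $h\in\mathcal U$, at most $q/3$ pairs have $V_l(h)>\tau^2$. Together with a possible unpaired row, they occupy at most $q$ rows. Thus (D.2) implies
$$\sum_l\min\{V_l(h),\tau^2\}\ge\tfrac12\quad\text{for all }h\in\mathcal U.\tag{D.3}$$

The event (D.3) depends only on the sets $R_l$. Condition on any realization of these sets for which it holds. The positions of the reads within their pairs are then independent uniform signs $\zeta_t$. The differences
$$T_l(h)=(Xh)_{2l-1}-(Xh)_{2l}=\sum_{t\in R_l}\zeta_th_{j_t}$$
are independent symmetric processes, and
$$2\|Xh\|_2^2\ge F(h):=\sum_l\min\{T_l(h)^2,\tau^2\}.$$

*Step 3: a uniform lower bound.* This step follows the small-ball method of Mendelson (2015). Since $\mathrm ET_l^2=V_l$ and $\mathrm ET_l^4\le3V_l^2$, the Paley–Zygmund inequality gives $\Pr(T_l^2\ge V_l/2)\ge1/12$. By (D.3), $\mathrm EF(h)\ge1/48$ on $\mathcal U$.

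Let $\Xi=\sup_{\mathcal U}|F-\mathrm EF|$. The map $a\mapsto\min(a^2,\tau^2)$ is $2\tau$-Lipschitz and vanishes at zero. Symmetrization, the contraction principle and the integrated form of (D.1) give
$$\mathrm E\,\Xi\le8\tau\,\mathrm E\sup_{h\in\mathcal U}\Big|\sum_lT_l(h)\Big|\le C\tau\sqrt k .$$

For independent summands bounded by $b$ and with total variance at most $v$, Talagrand's concentration inequality (Massart, 2000) gives $\Xi\le2\mathrm E\,\Xi+C(\sqrt{vk}+bk)$ with probability at least $1-e^{-k}$. Here $b=\tau^2$ and $v\le\tau^2\sup_{h\in\mathcal U}\sum_lV_l(h)\le\tau^2$. Hence $\Xi\le C/\sqrt A$, with $C$ independent of $\delta$. Choose $A$ so that this is at most $1/96$. Then $\|Xh\|_2^2\ge1/192$ on $\mathcal U$. ∎

**Proof of Theorem 5.4.** By Chebyshev's inequality, $n^{-1}\sum_i\exp\{\epsilon_i^2/(8\sigma^2)\}\le2$ with probability at least $1-1/n$. Condition on such an $\epsilon$ and on $N$.

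Under the Poisson design,
$$\epsilon^\top Xh=\sum_t(\epsilon_{i_t}-\bar\epsilon)\,h_{j_t}.$$
The multipliers are independent and centered, with $\psi_2$ norm at most $C\sigma$. Under the Gaussian design, $\epsilon^\top Xh$ is centered normal with variance $\|\epsilon\|_2^2\|h\|_N^2/n\le C\sigma^2\|h\|_N^2$.

In both cases (D.1) applies with $\kappa=C\sigma$. For $\lambda\ge C\sigma$, with probability at least $1-2e^{-x}$,
$$2|\epsilon^\top Xh|\le\lambda\{\Omega(h)+\sqrt x\|h\|_N\}\quad\text{for all }h .$$
Put $\sqrt k=4\sqrt{\chi K}+\sqrt x$. For any feasible $\beta$ with $K(\beta)\le K$, inequality (B.2) becomes
$$\Delta+\|Xh\|_2^2+\lambda\Omega(h)\le\lambda\sqrt k\,\|h\|_N.\tag{D.4}$$
There is nothing to prove if $\Delta<0$. Otherwise $\Omega(h)\le\sqrt k\|h\|_N$ and $\|Xh\|_2^2\le\lambda\sqrt k\|h\|_N$.

Under the Poisson design, $\|h\|_\infty\le2B$. Lemma D.1 then gives $\|h\|_N\le C(\lambda+B)\sqrt k$, and (D.4) gives $\Delta\le C(\lambda+B)^2k$. Taking $\beta=\beta^*$, for which $\Delta\ge0$, proves the bound on $\mathcal E$. The total failure probability is at most $1/n+2e^{-x}+3e^{-k}$.

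Under the Gaussian design, Lemma B.1 bounds $\mathrm E\sup|G|$ over $\{\|h\|_N=1,\ \Omega(h)\le\sqrt k\}$ by $2\sqrt k+\sqrt2$. By the escape theorem of Gordon (1988), with probability at least $1-e^{-k}$, every $h$ in this set satisfies
$$\sqrt n\,\|Xh\|_2\ge\sqrt{n-1}-(2\sqrt k+\sqrt2)-\sqrt{2k}\ge\sqrt n/2 .$$
Using this in place of Lemma D.1 gives $\|h\|_N\le4\lambda\sqrt k$, and we conclude as before. ∎

**Proof of Theorem 5.5(a).** Put $h=\tilde\beta-\beta^*$ and $k=\chi K+x$. Compare $\tilde\beta$ with $\beta^*$ in (4.2) and apply Theorem 5.4. This gives
$$\|h\|_N^2\le C(\lambda+B)^2k,\qquad K(h)\le K(\tilde\beta)+K\le Ck .$$

It remains to replace $N$ by its expectation. For a group $\mathcal G$, write $N_{\mathcal G}$ and $\mu_{\mathcal G}$ for the sums over its features, and put $\delta_{\mathcal G}=(n\mu_{\mathcal G}/2-N_{\mathcal G})_+$. The Poisson Laplace transform gives $\mathrm E\exp(n\mu_{\mathcal G}/2-N_{\mathcal G})\le1$, so $\mathrm Ee^{\delta_{\mathcal G}}\le2$. These variables are independent over disjoint groups.

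An aggregating set with $b$ groups is determined by at most $2b-1$ split-or-stop decisions in depth-first order. There are thus at most $4^b$ such sets. By Markov's inequality, outside an event of probability $\sum_{b\ge1}8^be^{-3b-x}\le e^{-x}$, every aggregating set with $b$ groups satisfies $\sum_{\mathcal G}\delta_{\mathcal G}\le3b+x$, for all $b$. Applying this to the groups of $h$ gives
$$n\sum_j\mu_jh_j^2\le2\|h\|_N^2+2\|h\|_\infty^2\{3K(h)+x\}\le C(\lambda+B)^2k .\qquad∎$$

**Proof of Theorem 5.5(b).** Give one feature in each group the mean $\nu$, and all other features the mean zero. Let $\beta^*$ equal $\pm B$ on each group. We use two choices of $\nu$ and $\alpha^*$.

- Take $\nu=1/(2n)$ and $\alpha^*=0$. Changing one sign leaves the data unchanged unless the corresponding feature is observed. This has probability at most $1/2$.
- Take $\nu=\sigma^2/(4nB^2)$ and $\alpha^*=-\mu^\top\beta^*$. Changing one sign gives Kullback–Leibler divergence $2n\nu B^2/\sigma^2=1/2$.

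In both cases, neighboring sign patterns give laws within total variation distance $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), some sign pattern forces at least $K/4$ sign errors in expectation on the chosen features. There are then at least $K/8$ errors with probability at least $1/8$.

Each error contributes at least $\nu B^2$ to the loss. The two choices give the lower bounds $B^2K/(16n)$ and $\sigma^2K/(32n)$, and we take the larger. ∎
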